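# How Far Is the PACOH from Bayes-Optimal? Sharp Rates for Meta-Learning a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The *PAC-optimal hyper-posterior (PACOH)* minimizes an upper bound on the transfer error. This does not tell us how close its predictions come to those of the *Bayes-optimal learner*, which knows the task environment. We determine this gap for well-specified models with bounded log-loss. Suppose there are $n$ tasks with $m$ samples each, and the task-level and meta-level complexities are $d$ and $K$. Over an explicit range of these parameters, we show that the minimax gap is

$$\frac{\sqrt d\,K}{nm}\,\ln^{3/2}\frac nK$$

up to constant factors. The worst-case gap of the PACOH is the same expression with $n$ replaced by $n/(m+1)$. It therefore needs order $m$ times as many tasks as an optimal meta-learner, which we obtain by changing one exponent and averaging. The upper bounds follow from a new inequality that controls the difference between two *posterior predictives* by the difference between the two *marginal likelihoods*, for arbitrary priors and without smoothness assumptions.

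## 1. Introduction

*Meta-learning* uses related tasks to choose a prior for future ones. In a probabilistic model, the ideal prior is the distribution that generates the tasks, and no method predicts better than Bayesian inference with this prior. The cost of having seen only $n$ tasks is thus the excess error over this Bayes-optimal learner. We call it the *Bayes gap*.

Rothfuss et al. (2021) derive a PAC-Bayesian bound for meta-learning and minimize it in closed form. With the parameters they use for Bayesian base learners, the minimizer multiplies the hyper-prior by the marginal likelihoods of the tasks, each raised to the power $1/(m+1)$. This PACOH is optimal for their bound. We ask *how large its Bayes gap is, and how small the gap of any meta-learner can be*.

The difficulty is that the marginal likelihood scores the predictions made after $0,1,\dots,m-1$ observations, whereas the base learner predicts after $m$ observations. The usual information-theoretic arguments control only the average over the earlier steps. Moreover, the meta-training tasks contain no $(m+1)$-th observation, so even infinitely many of them need not identify the optimal prediction.

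We show that the excess error of the next prediction exceeds the average over the earlier ones by a factor of at most about $\sqrt d$, up to an exponentially small remainder (Theorem 1). This bounds the Bayes gap of the PACOH and of an untempered variant (Theorem 2). We then construct noisy classification environments on which both bounds are attained, including a logarithmic factor with exponent $3/2$ (Theorem 3). Up to logarithms, the PACOH has worst-case gap $\sqrt dK/n$, while the best possible gap is $\sqrt dK/(nm)$.

## 2. Related Work

**PAC-Bayesian meta-learning.** Pentina & Lampert (2014), Amit & Meir (2018) and Rothfuss et al. (2021, 2023) bound the transfer error by an empirical error plus complexity terms on two levels. Riou et al. (2023) obtain a fast meta-level term of order $K/n$, which is added to a constant multiple of the best task-level bound. The slack in the task-level terms remains as $n\to\infty$, so these results give no rate for the Bayes gap.

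**Bayesian analyses.** Baxter (1997) studies the cumulative log-loss of hierarchical Bayesian inference. Jose et al. (2022) bound the excess error over a learner that knows the *task* by two mutual informations, divided by $nm$ and by $m$. The second term again only bounds the excess error of the Bayes-optimal learner from above. Our lower bound shows that the first term alone does not bound the Bayes gap. Konobeev et al. (2021) give matching bounds for Gaussian linear environments.

**Marginal likelihood and prediction.** Lotfi et al. (2022) explain why a high marginal likelihood need not mean good predictions. For Gaussian location mixtures, Jiang & Zhang (2009) and Chen & Wu (2026) bound the regret of a wrong prior by the Hellinger distance between marginals. We share the use of polynomial approximation with the latter. We share the use of polynomial perturbations of a prior in an Assouad-type argument with Polyanskiy & Wu (2021). Those arguments rely on the explicit form of the likelihood, whereas our upper bound holds for every model with bounded loss.

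**Additional observations and thresholds.** Le Cam (1974) studies the information in additional observations. Axelrod et al. (2022) amplify a sample by shuffling in draws from a density fitted to part of it, and our resampling step is inspired by their construction. Our lower bound uses the hide-and-seek model of Shamir (2014) at an all-or-nothing threshold (cf. Reeves et al., 2019). Feldman et al. (2026) use ambiguous decoding to prove a $\sqrt d/m$ lower bound for a different estimation problem.

## 3. Background: The PACOH and the Bayes Gap

**Preliminaries and notation.** Each hypothesis $h\in\mathcal H$ specifies a positive density $p_h$ with respect to a measure $\mu$ on $\mathcal Z$. The loss is $l(h,z)=-\ln p_h(z)$. This includes classification with an unknown input distribution shared by the tasks, where $p_h(z)=p(y|x,h)$. We write $\mathcal M(\mathcal H)$ for the set of priors and make two assumptions.

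**(A1) Bounded loss.** We have $p_h(z)\le B\,p_{h'}(z)$ for all $h,h',z$.

**(A2) Task-level complexity.** There are $d\ge1$ and $\Pi\in\mathcal M(\mathcal H)$ such that for every $h$, some $\rho\in\mathcal M(\mathcal H)$ satisfies

$$m\,\mathbb E_{h'\sim\rho}D_{KL}(p_h\|p_{h'})+D_{KL}(\rho\|\Pi)\le d .$$

A loss with values in $[a,b]$ satisfies (A1) with $B=e^{b-a}$. The quantity in (A2) is the usual complexity term of a single-task PAC-Bayesian oracle bound. It is at most $\ln|\mathcal H|$ for a finite class, and $O(D\ln m)$ for classifiers with bounded logits that are Lipschitz in $D$ bounded parameters. The meta-learners below use neither $\Pi$ nor $d$. Throughout, $c$ and $C$ denote positive constants that depend only on $B$.

**The Bayes gap.** An *environment* is an unknown $P_0\in\mathcal M(\mathcal H)$. A task is generated by drawing $h\sim P_0$ and then a dataset $S$ of $m$ i.i.d. points from $p_h$. The meta-learner sees $n$ independent datasets $S_1,\dots,S_n$.

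For a prior $P$, let $P^k$ be the marginal law of $k$ points from one task. Its density is the marginal likelihood $Z(S,P)=\mathbb E_{h\sim P}\prod_{z\in S}p_h(z)$. The posterior predictive is $p(z|S,P)=Z((S,z),P)/Z(S,P)$.

We score a predictive density $\hat p(z|S)$ by its expected log-loss on a fresh point of a new task. Unlike the Gibbs error of a posterior sample, this criterion is minimized by Bayesian inference with $P_0$. The excess over the minimum is the *Bayes gap*

$$\Delta(\hat p)=\mathbb E_{S\sim P_0^m}\,D_{KL}\big(p(\cdot|S,P_0)\,\|\,\hat p(\cdot|S)\big).$$

We write $\Delta(P)$ for the gap of $p(\cdot|\cdot,P)$. With $D_k(P)=D_{KL}(P_0^k\|P^k)$, the chain rule gives

$$\Delta(P)=D_{m+1}(P)-D_m(P).\tag{1}$$

**The PACOH.** Given a hyper-prior $\mathcal P$ and an exponent $\zeta\in(0,1]$, define

$$\mathcal Q_n^\zeta(dP)\ \propto\ \mathcal P(dP)\prod_{i=1}^nZ(S_i,P)^\zeta .\tag{2}$$

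Proposition 1 of Rothfuss et al. (2021) has this form for the Bayesian base learner ($\beta=m$), with $\zeta=\lambda/(nm+\lambda)$. Their choice $\lambda=n$ gives the PACOH $\mathcal Q^*=\mathcal Q_n^{1/(m+1)}$. At meta-test time they predict with

$$\hat p^*(z|S)=\mathbb E_{P\sim\mathcal Q^*}\,p(z|S,P).$$

## 4. Upper Bounds on the Bayes Gap

This section relates the gap to the marginal likelihood and derives guarantees for two meta-learners. All proofs are in Appendix A.

**From marginal likelihoods to predictions.** Maximizing the expected marginal log-likelihood amounts to minimizing $D_m(P)$. Our first result shows that this also controls the next increment (1). For $L\ge1$, let

$$\Gamma(L)=\sqrt{(d+L+\ln m)(L^3+\ln m)} .$$

**Theorem 1.** *Assume (A1) and (A2). There is $C_1=C_1(B)$ such that for all $P_0,P\in\mathcal M(\mathcal H)$ and all $L\ge1$ with $C_1\Gamma(L)\le m$,*

$$\Delta(P)\le\frac{C_1\Gamma(L)}{m}\Big(D_m(P)+e^{-L}\Big).\tag{3}$$

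The proof has three steps. First, we fit a density to half of a dataset of size $m+1$ and replace each remaining point, with probability $t$, by a draw from this density. The divergence between the two marginals then decreases at rate at least $m\Delta(P)/2$. Second, we bound the main part of this rate using analyticity in $t$ on a disc of radius about $\sqrt{L/d}$. A. A. Markov's polynomial inequality costs a factor $L^2$, which gives $\sqrt d\,L^{3/2}$. Third, we bound the remainder by exponential moments.

Some additive term in (3) is unavoidable. Two priors on a Bernoulli parameter can share their first $m$ moments and differ in the next, so that $D_m=0<\Delta$. The theorem shows that this ambiguity is always small. If $d\le m$ and $m\ge C$, then $P^m=P_0^m$ implies $\Delta(P)\le\exp(-cm^{1/3})$.

**Guarantees for meta-learners.** We measure the meta-level complexity by

$$K_\zeta=\inf_{\mathcal Q}\Big\{D_{KL}(\mathcal Q\|\mathcal P)+\zeta n\,\mathbb E_{P\sim\mathcal Q}D_m(P)\Big\}\ \le\ \ln\frac1{\mathcal P(\{P_0\})}.$$

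The infimum also covers continuous hyper-priors and environments outside their support. Besides the PACOH, we consider the progressive mixture (Barron, 1987; Yang & Barron, 1999) of the *untempered* hyper-posteriors. This is the single prior

$$\bar P=\frac1n\sum_{j=0}^{n-1}\mathbb E_{P\sim\mathcal Q_j^1}[P].$$

**Theorem 2.** *Assume (A1) and (A2), and let $N\ge e$ satisfy $C_1\Gamma(\ln N)\le m$.*

*(a) If $n\ge(m+1)NK_{1/(m+1)}$, then*

$$\mathbb E\,\Delta(\hat p^*)\le\mathbb E\,\mathbb E_{P\sim\mathcal Q^*}\Delta(P)\le \frac{C\,\Gamma(\ln N)}{mN}.$$

*(b) If $n\ge NK_1$, then*

$$\mathbb E\,\Delta(\bar P)\le \frac{C\,\Gamma(\ln N)}{mN}.$$

Both statements compare with the exact error of the Bayes-optimal learner. The task-level complexity multiplies the meta-level term and does not appear as a separate summand.

## 5. Matching Lower Bounds

We now show that the factor $\sqrt d$, the logarithm and the additional factor $m+1$ for the PACOH are all necessary.

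**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $C\le d\le m$ and $N\ge C$, and let $K\le e^{d/8}$ be a positive integer. Then there is a finite model satisfying (A1) with $B=3$ and (A2), together with a family of $2^K$ priors, such that the following holds. If $\mathcal P$ is uniform on the family and $P_0\sim\mathcal P$, then*

$$\mathbb E\,\Delta(\hat p)\ge\frac{c}{mN}\min\big\{\sqrt d\,\ln^{3/2}N,\ d\big\}\tag{4}$$

*in each of these cases:*

*(a) $\hat p$ is the output of any meta-learner and $n\le NK$.*

*(b) $\zeta\le1/2$, $\zeta n\le NK$, and $\hat p$ is either $\mathbb E_{P\sim\mathcal Q_n^\zeta}\,p(\cdot|\cdot,P)$ or the posterior predictive of the prior $\mathbb E_{P\sim\mathcal Q_n^\zeta}[P]$.*

**The construction.** In each task, the label is a noisy copy of one of exponentially many binary features. We choose their number so that $m$ points barely suffice to find the relevant one. Informally, a fraction $1/\sqrt d$ of the datasets then lies at the threshold of finding it. On these, the prior can change the prediction error by order $d/m$. The priors in the family differ by a perturbation built from the Fejér kernel. It is visible almost only on datasets near the threshold, so the meta-training tasks reveal little about it.

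To combine the bounds, consider all models satisfying (A1) with $B=3$ and (A2), and all known families of at most $2^K$ priors that contain $P_0$. Let $\Delta_{\rm minimax}$ be the supremum, over such models and families, of the minimax expected gap. Let $\Delta_{\rm PACOH}$ be the worst expected gap of $\hat p^*$ with the uniform hyper-prior. Put

$$\mathcal R(N)=\frac{\sqrt d\,\ln^{3/2}N}{mN}.$$

**Corollary 1 (Sharp rates).** *Let $d\le cm$ and $1\le K\le e^{d/8}$. Then, up to universal constants,*

$$\Delta_{\rm minimax}\asymp\mathcal R\Big(\frac nK\Big),\qquad \Delta_{\rm PACOH}\asymp\mathcal R\Big(\frac n{(m+1)K}\Big).$$

*Each statement holds whenever the argument $N$ of $\mathcal R$ satisfies $N\ge C$ and $\ln m\le\ln^3N\le d$.*

Indeed, in this range $\Gamma(\ln N)\le\sqrt{6d}\,\ln^{3/2}N\le\sqrt6\,d\le m/C_1$ and $K_\zeta\le K$, so Theorems 2 and 3 apply. Elsewhere, whenever both theorems apply, they agree up to a factor polylogarithmic in $mN$.

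**The role of the exponent.** The second predictor in Theorem 3(b) reweights the priors by their evidence on the target task. It obeys the same lower bound, so the exponent alone forces the loss of a factor $m$. The PAC-Bayesian bound itself does not suggest a larger exponent. Obtaining $\zeta=1/2$ requires $\lambda=nm$, and the bound of Rothfuss et al. (2021) then contains the term $m(b-a)^2/8$.

**Hierarchical Bayesian inference.** In Theorem 3 the environment is drawn from the hyper-prior, so part (a) also applies to exact hierarchical inference. Here $I(P_0;S_1,\dots,S_n)\le K$. In the range of Corollary 1, the cost of not knowing the prior can therefore exceed the meta-level term $I(P_0;S_1,\dots,S_n)/(nm)$ of Jose et al. (2022) by a factor of order $\sqrt d\ln^{3/2}(n/K)$.

## 6. Conclusion

We determined how fast a meta-learner can approach the Bayes-optimal learner, and how fast the PACOH does so. In the worst case, its tempering costs a factor of order $m$ in the number of tasks. The factor $\sqrt d\ln^{3/2}(n/K)$ cannot be avoided by any method. Our results hold in expectation, for exact hyper-posteriors and well-specified models with bounded loss. They leave open the rates for unbounded losses and misspecified likelihoods, where tempering may be useful.

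## Appendix A. Proofs and Derivations

We use three standard facts.

- **Change of measure** (Catoni, 2007). For bounded $f$, we have $\ln\mathbb E_\pi e^f=\max_\rho\{\mathbb E_\rho f-D_{KL}(\rho\|\pi)\}$. The maximum is attained at $\rho\propto e^f\pi$.
- **Comparison of divergences.** With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, we have $\frac12\int\frac{(p-q)^2}{p+q}\le H^2\le D_{KL}\le\chi^2$. If $p\le Bq$ with $B\ge1$, then $\chi^2(p\|q)\le4BH^2(p,q)$.
- **A. A. Markov's inequality.** A real polynomial $\pi$ of degree at most $M$ satisfies $\sup|\pi'|\le(2M^2/s)\sup|\pi|$ on an interval of length $s$.

We also write $\omega(x)=x-1+e^{-x}\ge0$. For positive densities, $D_{KL}(p\|q)=\int p\,\omega(\ln(p/q))$.

### A.1 Proof of Theorem 1

Split $m+1$ points into the first $k'=\lceil(m+1)/2\rceil$, denoted $X$, and the last $k=\lfloor(m+1)/2\rfloor$, denoted $Y$. Then $m/2\le k\le k'\le m$. We begin with a concentration bound for a fractional posterior, in the manner of Zhang (2006).

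**Lemma 1.** *There is a mixture $\tilde p_X$ of the model densities, depending only on $X$, such that for every $h$ the variable $\xi=k\,\chi^2(\tilde p_X\|p_h)$ satisfies*

$$\mathbb E_{X\sim p_h^{k'}}\,e^{s\xi}\le e^{16B^2ds}\qquad\text{for }0\le s\le\frac1{16B}.$$

*Proof.* Let $U(h')=\prod_{z\in X}\sqrt{p_{h'}(z)/p_h(z)}$ and $W=\mathbb E_\Pi U$. The probability measure $Q=U\Pi/W$ does not depend on $h$. Set $\tilde p_X=\mathbb E_{h'\sim Q}\,p_{h'}$.

With $A(h')=k'H^2(p_h,p_{h'})/2$, we have $\mathbb EU\le e^{-A}$. By Jensen's inequality,

$$\mathbb E\big[We^{\mathbb E_QA}\big]\le\mathbb E\,\mathbb E_\Pi\big[Ue^A\big]\le1.$$

Take $\rho$ from (A2). The change of measure gives $W^{-1}\le\exp(D_{KL}(\rho\|\Pi)+\mathbb E_\rho\ln U^{-1})$. Moreover,

$$\ln\mathbb EU^{-1}\le\tfrac12\ln\mathbb EU^{-2}\le\tfrac{k'}2\chi^2(p_h\|p_{h'})\le2Bm\,D_{KL}(p_h\|p_{h'}).$$

Since $f\mapsto\ln\mathbb Ee^f$ is convex, it follows that $\mathbb EW^{-1}\le e^{2Bd}$. Cauchy–Schwarz now yields $\mathbb E\exp(\mathbb E_QA/2)\le e^{Bd}$.

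By convexity of $\chi^2$, we have $\xi\le8B\,\mathbb E_QA$. This proves the claim for $s=1/(16B)$, and Jensen's inequality gives it for smaller $s$. ∎

Draw $h$ from $P_0$ or from $P$, and then $(X,Y)$ from $p_h^{m+1}$. Denote the two expectations by $\mathbb E_{P_0}$ and $\mathbb E_P$. Define

$$v=\frac{\tilde p_X}{p_h}-1,\qquad V=\sum_{z\in Y}v(z),\qquad R_t=\prod_{z\in Y}\big(1+tv(z)\big),\qquad t_L=\frac1{4B}\sqrt{\frac L{d+L}} .$$

Given $(h,X)$, the variables $v(z)$, $z\in Y$, are independent and centered. They lie in $[-1,B]$ and have variance $\xi/k$. Hence the conditional mean of $|R_t|^2$ is at most $e^{|t|^2\xi}$ for complex $t$. For real $|t|\le1/B$, the conditional mean of $e^{tV}$ is at most $e^{t^2\xi}$, because $e^x\le1+x+x^2$ on $[-1,1]$. Under either prior and for every $L\geq1$, Lemma 1 therefore gives

$$\mathbb Ee^{\pm t_LV}\le e^L,\qquad\mathbb E|R_t|\le e^L\quad(t\in\mathbb C,\ |t|\le t_L).\tag{5}$$

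Let $p,q$ be the densities of $P_0^{m+1},P^{m+1}$. Abbreviate $\Delta=\Delta(P)$ and $D_j=D_j(P)$, and put

$$\psi=\ln\frac pq,\qquad f=\frac{p-q}{p+q}=\tanh\frac\psi2,\qquad\varepsilon=D_{m+1}+e^{-L}.$$

By (A1), $|\psi|\le(m+1)\ln B$.

**Step 1 (Resampling).** For $t\in[0,1]$, replace each point of $Y$, independently with probability $t$, by a fresh draw from $\tilde p_X$. This Markov kernel does not depend on the prior. It maps $p,q$ to densities $p_t,q_t$ with $\int\varphi\,p_t=\mathbb E_{P_0}[\varphi R_t]$ and $\int\varphi\,q_t=\mathbb E_P[\varphi R_t]$ for bounded $\varphi$.

Given any nonempty set of replaced positions, the output is generated from at most $m$ of the original points. Convexity and data processing thus give

$$D_{KL}(p_t\|q_t)\le D_m+(1-t)^k\Delta,$$

with equality at $t=0$. All likelihood ratios are bounded, so we may differentiate at $t=0$. This yields $k\Delta\le\mathbb E_P[V(e^\psi-1)]-\mathbb E_{P_0}[V\psi]$. In terms of the polynomial $F(t)=\mathbb E_{P_0}[fR_t]-\mathbb E_P[fR_t]$, this reads

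$$k\Delta\le-2F'(0)+\mathbb E_{P_0}\big[V(2f-\psi)\big]+\mathbb E_P\big[V(e^\psi-1-2f)\big].\tag{6}$$

**Step 2 (Bounding the derivative).** Let $t=wt_L$ with $w\in[0,1]$. By data processing for the triangular discrimination,

$$\int\frac{(p_t-q_t)^2}{p_t+q_t}\le\int f^2(p+q)\le2\varepsilon .$$

Next, $0\le R_t\le e^{tV}$ and $|f|\le1$. Hölder's inequality, (5) and $\varepsilon\ge e^{-L}$ give

$$\int f^2(p_t+q_t)\le(\mathbb E_{P_0}+\mathbb E_P)\big[f^2e^{wt_LV}\big]\le(2\varepsilon)^{1-w}(2e^L)^w\le2\varepsilon e^{2Lw}.$$

Since $F(t)=\int f(p_t-q_t)$, Cauchy–Schwarz shows that the entire function $G(w)=e^{-Lw}F(wt_L)$ satisfies $|G|\le2\varepsilon$ on $[0,1]$. By (5), it also satisfies $|G|\le2e^{2L}$ on the complex unit disc.

Consider its Taylor polynomial at $0$ of degree $M=\lceil5L\rceil$. By Cauchy's estimates, this polynomial differs from $G$ on $[0,1/2]$ by at most $2e^{2L}2^{-M}\le2\varepsilon$. It is therefore bounded by $4\varepsilon$ there, and Markov's inequality gives $|G'(0)|\le16M^2\varepsilon$. As $t_LF'(0)=G'(0)+LG(0)$, we obtain

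$$|F'(0)|\le CL^2\varepsilon/t_L\le C\,\Gamma(L)\,\varepsilon.\tag{7}$$

**Step 3 (Bounding the remainders).** Let $W_1=|2f-\psi|$ and $W_2=|e^\psi-1-2f|$. As functions of $\psi\in\mathbb R$, they satisfy

$$W_1\le C\omega(\psi),\qquad W_2(1+\ln_+W_2)\le Ce^\psi\omega(\psi).$$

Indeed, the ratios of the two sides are continuous away from $0$ and stay bounded as $\psi\to0$ and $\psi\to\pm\infty$. With $L'=L+\ln m$, we also have $\ln_+W_1\le CL'$, because $|\psi|\le(m+1)\ln B$.

Apply Young's inequality $xW\le W\ln_+W+e^x$ with $x=t_{L'}|V|-2L'$, and use (5) with $L'$ in place of $L$. Both for $W=W_1$ under $P_0$ and for $W=W_2$ under $P$, we get

$$t_{L'}\,\mathbb E\big[|V|W\big]\le\mathbb E\big[W(2L'+\ln_+W)\big]+2e^{-L'}\le CL'\varepsilon.$$

Here $L'/t_{L'}=4B\sqrt{L'(d+L')}\le4B\,\Gamma(L)$. Combining this with (1), (6) and (7) gives

$$m\Delta\le C'\,\Gamma(L)\big(D_m+\Delta+e^{-L}\big).$$

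Set $C_1=2C'$. If $C_1\Gamma(L)\le m$, the term with $\Delta$ on the right can be absorbed on the left, and (3) follows. ∎

### A.2 Proof of Theorem 2

By Theorem 1 with $L=\ln N$, it suffices to bound the expectation of $D_m$ by $C/N$. The arguments for this are standard (Zhang, 2006; Yang & Barron, 1999). Let $\psi_P(S)=\ln\big(Z(S,P_0)/Z(S,P)\big)$.

**Part (a).** The first inequality is convexity of the KL-divergence. Let $\zeta=1/(m+1)\le1/2$ and $\varphi(x)=1-e^{-\zeta x}-\zeta(1-e^{-x})$. For $0\le x\le m\ln B$,

$$\varphi'(x)=\zeta e^{-\zeta x}\big(1-e^{-(1-\zeta)x}\big)\ge\frac{\zeta(1-\zeta)}B\,\omega'(x).$$

For $x\le0$, convexity of the exponential gives $\varphi'(x)\le\zeta(1-\zeta)\omega'(x)\le0$. Hence $\varphi\ge\zeta\omega/(2B)$ on the range of $\psi_P$. Since $\mathbb Ee^{-\psi_P}=1$,

$$\mathbb Ee^{-\zeta\psi_P}=1-\mathbb E\varphi(\psi_P)\le\exp\big(-\zeta D_m(P)/(2B)\big).$$

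The change of measure and Jensen's inequality now give

$$\frac{\zeta n}{2B}\,\mathbb E\,\mathbb E_{\mathcal Q^*}D_m(P)\le\mathbb E\Big[\zeta\sum_{i=1}^n\mathbb E_{\mathcal Q^*}\psi_P(S_i)+D_{KL}(\mathcal Q^*\|\mathcal P)\Big].$$

The PACOH minimizes the expression in brackets. Comparing it with any fixed $\mathcal Q$ bounds the right side by $K_\zeta$. Thus $\mathbb E\,\mathbb E_{\mathcal Q^*}D_m(P)\le2B/N$.

**Part (b).** Let $\bar P_j=\mathbb E_{\mathcal Q_j^1}[P]$. The product of the factors $Z(S_{j+1},\bar P_j)$ over $0\le j<n$ telescopes to $\mathbb E_{\mathcal P}\prod_iZ(S_i,P)$. By convexity and the change of measure,

$$n\,\mathbb ED_m(\bar P)\le\sum_{j=0}^{n-1}\mathbb ED_m(\bar P_j)=-\mathbb E\ln\mathbb E_{\mathcal P}\,e^{-\sum_i\psi_P(S_i)}\le K_1\le\frac nN.\qquad∎$$

### A.3 Proof of Theorem 3

All constants in this section are universal.

**Lemma 2 (Fejér kernel).** *For each integer $\ell\ge2$ there is a polynomial $\pi(y)=\sum_{i=0}^{\ell-1}\pi_iy^i$ with $\pi(1)=1$ and $\sum_i|\pi_i|\le6^\ell$ such that*

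- *$0\le\pi(y)\le\min\{1,\ \ell^{-2}(1-y)^{-1}\}$ and $|\pi'(y)|\le2\ell^2$ for $y\in[0,1]$;*
- *$0\le\pi(y)\le y^{2\ell^2}$ for $y\ge1$.*

*Proof.* Let $T_i$ be the Chebyshev polynomials, and take the convex combination

$$\pi(y)=\ell^{-2}\sum_{|i|<\ell}(\ell-|i|)\,T_{|i|}(2y-1).$$

Then $\pi(\cos^2t)=\sin^2(\ell t)/(\ell^2\sin^2t)$. Together with Markov's inequality, this gives the bounds on $[0,1]$.

For $y\ge1$, we have $1\le T_i(2y-1)=T_{2i}(\sqrt y)\le y^{2i^2}$, since $\cosh(ju)\le(\cosh u)^{j^2}$ for integers $j\geq0$. Finally, the roots of $T_i(2y-1)$ are positive. Its coefficients therefore alternate in sign, and their absolute values sum to $|T_i(-3)|\le6^i$. ∎

**Step 1 (The model).** For a small constant $c_1\in(0,1]$ fixed in Step 3, set

$$\theta=\frac12\sqrt{\frac dm},\qquad\ell=\Big\lfloor\min\Big\{\frac{\ln N}9,\Big(\frac{\sqrt d}{200}\Big)^{2/3}\Big\}\Big\rfloor,\qquad\tau=\frac1{\sqrt{m\ell}},\qquad\gamma=\ell^2\tau,\qquad a^2=\frac{c_1\ell^{3/2}}N,$$

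with $a>0$. Then $\theta\le1/2$, $\gamma\le\theta/100$ and $a\le e^{-4\ell}$. Since $d,N\ge C$, we may assume that $\ell$ exceeds any given constant.

Let $\mathcal Z=\{\pm1\}^J$ with the uniform measure $\mu$, and consider the densities $p_{j,\vartheta}(z)=1+\vartheta z_j$ with $\vartheta\in[0,\theta]$. They take values in $[1/2,3/2]$, so (A1) holds with $B=3$. Equivalently, the input $x$ is uniform on the cube, the label is $x_j$ flipped with probability $(1-\vartheta)/2$, and $z$ is the input times the label.

If $k$ out of $M$ points have $z_j=1$, their likelihood is $\Lambda_\vartheta^M(k)=(1+\vartheta)^k(1-\vartheta)^{M-k}$. Write $\Lambda=\Lambda_\theta^m$, and put

$$k_0=\lceil m(1+\theta)/2\rceil,\qquad I=\{k\in\mathbb Z:\ k_0\le k\le k_0+1/\theta\}.$$

We have $\Lambda(k+1)=e^{2\alpha}\Lambda(k)$ with $\alpha=\operatorname{artanh}\theta\in[\theta,1.1\theta]$. Also $d/8\le\ln\Lambda(k_0)\le d/4+2$. Since $K\le e^{d/8}$, we can choose $J$ to be a multiple of $2K$ between $320\Lambda(k_0)$ and $640\Lambda(k_0)$. Then

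$$J/640\le\Lambda(k)\le J/32\qquad(k\in I).\tag{8}$$

Let $\mathbb E_0$ denote expectation under $S\sim\mu^m$, and let $k_j$ count the points of $S$ with $z_j=1$. Under $\mathbb E_0$ the counts are i.i.d. The weights $\mathrm{bin}(k)=\mathbb E_0[\mathbf 1\{k_1=k\}]\,\Lambda(k)$ form the $\mathrm{Binomial}(m,(1+\theta)/2)$ distribution. Every $k\in I$ is within $1+\sqrt m$ of its mean, so Stirling's formula gives

$$\max_k\mathrm{bin}(k)\le\frac C{\sqrt m},\qquad\mathrm{bin}(I)\ge\frac c{\theta\sqrt m}.\tag{9}$$

**Step 2 (The priors).** Let $y_k=e^{-\tau(k-k_0)}$, and let $\theta_i=\tanh(\alpha-i\tau/2)\in(0,\theta]$ for $0\le i<\ell$. Then

$$\Lambda_\theta^{m+1}(k)\,y_k^i=\kappa_i\,\Lambda_{\theta_i}^{m+1}(k),\tag{10}$$

where $\kappa_i$ is the mean of $y_k^i$ for $k\sim\mathrm{Binomial}(m+1,(1+\theta)/2)$. Hoeffding's lemma gives $\kappa_i\le\exp(\ell\tau+(m+1)\ell^2\tau^2/8)\le e^\ell$. Define

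$$e_i=a\pi_i\kappa_i,\qquad w_i=2|e_i|+\tfrac14\mathbf 1\{i=0\},\qquad w_\emptyset=1-\sum_iw_i .$$

Both $\sum_i|e_i|$ and $a\sum_i|\pi_i|$ are at most $(6e^{-3})^\ell\le1/8$. In particular, $w_\emptyset\ge1/2$.

Partition the coordinates into groups $G_1,\dots,G_K$ of size $J/K$. Fix signs $\sigma_j$ that sum to zero in each group. For $b\in[-1,1]^K$ and $j\in G_g$, put $\epsilon_j=b_g\sigma_j$. The prior $P_b$ gives mass $(w_i+\epsilon_je_i)/J$ to $p_{j,\theta_i}$ and mass $w_\emptyset$ to the uniform density. It is affine in $b$.

Our family consists of the $P_b$ with $b\in\{\pm1\}^K$. The model has $J\ell+1\le e^d$ elements, so (A2) holds.

Define

$$\Phi=\sum_iw_i\Lambda_{\theta_i}^m,\qquad\phi=\sum_ie_i\Lambda_{\theta_i}^m,\qquad\tilde\Phi=\sum_iw_i\theta_i\Lambda_{\theta_i}^m,\qquad\tilde\phi=\sum_ie_i\theta_i\Lambda_{\theta_i}^m .$$

The marginal likelihood is $Z(S,P_b)=r+s_b$, where

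$$r=w_\emptyset+\frac1J\sum_j\Phi(k_j),\qquad s_b=\frac1J\sum_j\epsilon_j\phi(k_j).$$

Note that $|s_b|\le r/2$, $r+s_b\ge1/2$ and $\mathbb E_0r=1$. The predictive is

$$p_b(z|S):=p(z|S,P_b)=1+\sum_jz_j\,u_j^b,\qquad u_j^b=\frac{\tilde\Phi(k_j)+\epsilon_j\tilde\phi(k_j)}{J(r+s_b)}.\tag{11}$$

Since $(1+\vartheta)\Lambda_\vartheta^m(k)=\Lambda_\vartheta^{m+1}(k+1)$ and $(1-\vartheta)\Lambda_\vartheta^m(k)=\Lambda_\vartheta^{m+1}(k)$, identity (10) yields

$$(\phi+\tilde\phi)(k)=a(1+\theta)\Lambda(k)\pi(y_{k+1}),\qquad(\phi-\tilde\phi)(k)=a(1-\theta)\Lambda(k)\pi(y_k).\tag{12}$$

Adding these identities gives

$$0\le\phi(k)\le a\Lambda(k)\max\{\pi(y_k),\pi(y_{k+1})\}.\tag{13}$$

The same computation with $|\pi_i|$ in place of $\pi_i$ shows that $\Phi(k)\le\Lambda(k)/2$ for $k\ge k_0$. Also, $\Phi\ge\Lambda/4$ everywhere.

For $k\in I$, the derivative bound in Lemma 2 shows that $\pi(y_k)$ and $\pi(y_{k+1})$ lie in $[0.97,1]$ and differ by at most $2\gamma\le\theta/50$. Subtracting the identities in (12) gives the first of the following bounds:

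$$\tilde\phi(k_j)\ge\tfrac12a\theta\Lambda(k_j),\qquad|u_j^b|\le2\theta\Lambda(k_j)/J\qquad(k_j\in I).\tag{14}$$

The second follows from (11) and $|\tilde\Phi+\epsilon_j\tilde\phi|\le\frac32\theta\Phi$.

**Step 3 (The marginals are close).** Put

$$\eta=\frac1J\,\mathbb E_0\frac{\phi(k_1)^2}{\frac12+\frac{\Lambda(k_1)}{4J}}\ \le\ 4\sum_k\mathrm{bin}(k)\Big(\frac{\phi(k)}{\Lambda(k)}\Big)^2\min\Big\{1,\frac{\Lambda(k)}J\Big\}.$$

We bound the summands using (13) and Lemma 2.

- For $k=k_0+x$ with $x\ge0$, the inequality $(1-e^{-t})^{-1}\le1+1/t$ gives $\phi/\Lambda\le a\big(\ell^{-2}+\min\{1,(\gamma x)^{-1}\}\big)$.
- For $k=k_0-x$ with $x\ge1$, we have $\phi/\Lambda\le ae^{2\gamma x}$ and $\Lambda/J\le e^{-2\theta x}$.

With (9) and $\gamma\le\theta/100$, this gives

$$\eta\le Ca^2\Big(\ell^{-4}+\frac1{\gamma\sqrt m}+\frac1{\theta\sqrt m}\Big)\le C_0\,a^2\ell^{-3/2},$$

where $C_0\ge1$ does not depend on $c_1$. Take $c_1=1/(512C_0)$. For $\ell$ large enough,

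$$\eta\le\frac1{512N},\qquad\sqrt\eta\le\frac a{32}.\tag{15}$$

Let $A$ contain all coordinates or all but one, and set

$$r_A=\frac12+\frac1{4J}\sum_{j\in A}\Lambda(k_j)\le r,\qquad s_A=\frac1J\sum_{j\in A}\epsilon_j\phi(k_j).$$

By symmetry, $\mathbb E_0[\phi(k_j)\phi(k_{j'})/r_A]$ takes one value $m_1\le J\eta$ for $j=j'\in A$, and one value $m_2$ for distinct $j,j'\in A$. By (13) and Cauchy–Schwarz, $0\le m_2\le m_1$. Since $|\sum_{j\in A}\epsilon_j|\le1$,

$$\mathbb E_0\frac{s_A^2}{r_A}=\frac1{J^2}\Big[(m_1-m_2)\sum_{j\in A}\epsilon_j^2+m_2\Big(\sum_{j\in A}\epsilon_j\Big)^2\Big]\le\eta.\tag{16}$$

Taking all coordinates, we obtain for all $b,b'$ that

$$D_{KL}(P_b^m\|P_{b'}^m)\le2\,\mathbb E_0\frac{(s_b-s_{b'})^2}r\le8\eta.\tag{17}$$

Now let $A$ omit the coordinate $j$. Then $s_A$ is independent of $k_j$, and $\mathbb E_0|s_A|\le\sqrt\eta$ by (16) and $\mathbb E_0r_A\le1$. By (8), (13) and (15),

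$$\mathbb E_0\big[|s_b|\,\big|\,k_j\big]\le\phi(k_j)/J+\sqrt\eta\le a/16\qquad(k_j\in I).\tag{18}$$

**Step 4 (Good predictions reveal the environment).** Let $\nu=\mathbb E_0[\mathbf 1_I(k_1)\tilde\phi(k_1)]$. By (14), $\nu\ge a\theta\,\mathrm{bin}(I)/2$. For a function $q(z|S)$, define the linear functionals

$$U_g(q)=\frac K\nu\sum_{j\in G_g}\sigma_j\,\mathbb E_0\Big[\mathbf 1_I(k_j)\,r\int z_j\,q(z|S)\,d\mu(z)\Big].$$

For $q=p_b$, equation (11) gives

$$ru_j^b=\frac{\tilde\Phi(k_j)+\epsilon_j\tilde\phi(k_j)}J-s_bu_j^b.$$

The terms with $\tilde\Phi$ cancel because the signs in $G_g$ sum to zero. The terms with $\tilde\phi$ contribute exactly $b_g$. By (14) and (18), the remaining terms satisfy

$$|U_g(p_b)-b_g|\le\frac{2\theta\,\mathrm{bin}(I)}\nu\cdot\frac a{16}\le\frac14\qquad\text{for all }b\in[-1,1]^K.\tag{19}$$

Let $P_0=P_b$, let $\hat p$ be any predictor, and let $q$ be $\hat p$ clipped to $[1/2,3/2]$. Put $\delta_j=\int z_j(q-p_b)\,d\mu$. As $p_b$ takes values in this interval, Bessel's inequality gives

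$$\sum_j\delta_j^2\le\int(q-p_b)^2d\mu\le6H^2(p_b,\hat p)\le6D_{KL}(p_b\|\hat p).$$

Since $r\le2Z(S,P_b)$, it follows that $\sum_j\mathbb E_0[r\delta_j^2]\le12\Delta(\hat p)$.

For $k_j\in I$ we have $\mathbb E_0[r|k_j]\le1+\Phi(k_j)/J\le2$. Hence (8) gives $\mathbb E_0[\mathbf 1_I(k_j)r]\le1280\,\mathrm{bin}(I)/J$. By Cauchy–Schwarz within each group, followed by (9),

$$\frac1K\sum_g\big(U_g(q)-U_g(p_b)\big)^2\le\frac{1280\,\mathrm{bin}(I)}{\nu^2}\sum_j\mathbb E_0[r\delta_j^2]\le\frac{Cm}{a^2\sqrt d}\,\Delta(\hat p).\tag{20}$$

**Step 5 (Bounding the information).** Let $b$ be uniform on $\{\pm1\}^K$. If a random vector $\hat b\in[-1,1]^K$ has mutual information $I(b;\hat b)\le K/32$, then the change of measure and $\cosh x\le e^{x^2/2}$ give $\frac14\mathbb E\langle b,\hat b\rangle\le K/32+K/32$. That is,

$$\mathbb E\langle b,\hat b\rangle\le K/4.\tag{21}$$

*Case (a).* By (15) and (17), $I(b;S_1,\dots,S_n)\le8n\eta\le K/64$. Let $\hat b_g$ be $U_g(q)$ clipped to $[-1,1]$. Then (21) applies, and (19) gives

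$$|U_g(q)-U_g(p_b)|\ge\tfrac34-b_g\hat b_g.$$

*Case (b).* Write $\mathcal Q=\mathcal Q_n^\zeta$, $\mathcal K=D_{KL}(\mathcal Q\|\mathcal P)$ and $\Xi(b')=\sum_i\ln\big(Z(S_i,P_{b'})/Z(S_i,P_b)\big)$. Since $\mathcal Q$ maximizes $\zeta\,\mathbb E_{\mathcal Q}\Xi-\mathcal K$,

$$\mathcal K\le\zeta\,\mathbb E_{\mathcal Q}\Xi-\zeta\,\mathbb E_{\mathcal P}\Xi\le\zeta\mathcal K+\zeta\ln\mathbb E_{\mathcal P}e^\Xi-\zeta\,\mathbb E_{\mathcal P}\Xi .$$

The logarithm has nonpositive expectation, and $-\mathbb E\,\mathbb E_{\mathcal P}\Xi\le8n\eta$ by (17). Thus $\mathbb E\mathcal K\le16\zeta n\eta\le K/32$.

A draw $\hat b\sim\mathcal Q$ satisfies $I(b;\hat b)\le\mathbb E\mathcal K$. So (21) holds for $\hat b$, and hence also for $\bar b=\mathbb E_{\mathcal Q}\hat b$. The two predictors in (b) are $\mathbb E_{\mathcal Q}\,p_{\hat b}$ and $p_{\bar b}$, and clipping changes neither. By linearity and (19), both satisfy $|U_g(q)-\bar b_g|\le1/4$. Therefore

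$$|U_g(q)-U_g(p_b)|\ge\tfrac12-b_g\bar b_g .$$

In both cases, (21) shows that the expectation of $|U_g(q)-U_g(p_b)|$, averaged over $g$, is at least $1/4$. By Jensen's inequality, the left side of (20) has expectation at least $1/16$. We conclude that

$$\mathbb E\,\Delta(\hat p)\ge\frac{c\,a^2\sqrt d}m=\frac{c\,c_1\sqrt d\,\ell^{3/2}}{mN}.$$

By the choice of $\ell$, this is (4). ∎
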